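# MODERATE AND LARGE DEVIATIONS FOR U-STATISTICS AND U-PROCESSES OF GROWING ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-sided finite sample form of Sanov's theorem is proved for U-statistics with bounded Hilbert space valued kernels. Its constants depend neither on the order $m$ of the kernel nor on the underlying distribution. For uniformly bounded $\mathbb R^d$-valued kernels of any order $m=o(n)$, it shows that product measures govern the large deviations at all speeds $o((n/m)^2)$, including the natural speed $n/m$. For $m\ge2$ this range cannot be enlarged. The moderate deviations are determined for every fixed rank of degeneracy and all speeds $o(n/m)$. In both cases the principle holds if and only if the associated variational problems converge. Under blockwise conditions, the results at speed $n/m$ and for rank one extend to U-processes. The proofs use the conditioning argument of entropic de Finetti theorems and a moment inequality obtained from the Schwarz lemma.

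*Mathematics Subject Classification.* 60F10, 60E15, 62G20.

*Key words and phrases.* Large deviations, moderate deviations, U-statistics of growing order, U-processes, relative entropy, median of means.

## 1. Introduction

Consider an i.i.d. sequence $\{X_i\}_{i\in\mathbb N}$ with law $\mu$ on a measurable space $(S,\mathcal S)$, and a separable real Hilbert space $(E,|\cdot|)$. A *kernel of order $m$* is a symmetric measurable map $h:S^m\to E$. For $n\ge m$ its U-statistic is

$$U_n(h):=\binom nm^{-1}\sum_{I\subset\{1,\dots,n\},\ \#I=m}h(X_I),\qquad X_I:=(X_i)_{i\in I}.\tag{1.1}$$

In several parts of statistics the order $m=m_n$ grows with the sample size (Frees 1989). Examples are subsampling distributions (Politis and Romano 1994), subsampled random forests (Mentch and Hooker 2016) and the permutation invariant median of means (Minsker 2024). This paper is about the large and moderate deviations of such statistics.

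Random elements $Z_n$ of a metric space satisfy the large deviation principle (LDP) with speed $r_n\to\infty$ and good rate function $J$ if $J$ has compact level sets and

$$-\inf_{\operatorname{int}B}J\le\liminf_{n\to\infty}\frac1{r_n}\log\mathbb P(Z_n\in B)\le\limsup_{n\to\infty}\frac1{r_n}\log\mathbb P(Z_n\in B)\le-\inf_{\operatorname{cl}B}J$$

for all Borel sets $B$. In nonseparable spaces inner and outer probabilities are understood. The letter $\nu$ always denotes a probability measure on $S$, $H(\nu|\mu)$ is its relative entropy, and $\nu^{\otimes m}h:=\int h\,d\nu^{\otimes m}$.

For a fixed bounded kernel, $U_n(h)$ satisfies the LDP with speed $n$ and the rate function

$$J(x)=\inf\{H(\nu|\mu):\ \nu^{\otimes m}h=x\},\tag{1.2}$$

which need not be convex (Eichelsbacher and Löwe 1995; Eichelsbacher and Schmock 2002). Moderate deviation principles (MDP) for all ranks of degeneracy are due to Eichelsbacher and Schmock (2003). Eichelsbacher (1998) obtained an LDP and an MDP for U-processes by comparison with means of

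$$N:=\lfloor n/m\rfloor$$

independent blocks. One such comparison is the formula of Hoeffding (1963),

$$U_n(h)=\frac1{n!}\sum_{\pi}\frac1N\sum_{i=0}^{N-1}h(X_{\pi(im+1)},\dots,X_{\pi(im+m)}),\tag{1.3}$$

where $\pi$ runs through all permutations. Eichelsbacher uses the theorem of Baranyai (1975), which needs only $\binom{n-1}{m-1}$ different block means when $m$ divides $n$, and takes a union bound over them.

Block means suggest that $n/m$ is the natural speed for every $m=o(n)$. However, the union bound costs about $m\log(n/m)$ in the exponent, and the passage from $U_n(h)$ to a function of the empirical measure produces an error of order $m^2/n$. Neither step survives $m\ge\sqrt n$. *How fast may the order grow before product measures, as in (1.2), cease to describe the deviations of a U-statistic?*

For growing order, the results known to us are normal approximations and tail inequalities. See Maurer (2019), Song, Chen and Kato (2019), Minsker (2024) and, for U-processes, Minsker and Yao (2026). The closest is Minsker (2024). He allows $m=o(n)$ and shows that the nonlinear terms of the Hoeffding decomposition are exponentially negligible at speeds well below $n/m$. This gives Gaussian tails with the sharp constant, and so covers part of the rank one case of our Theorem 3.5. At speed $n/m$, terms of every degree can contribute, and we know of no earlier general determination of the rate. The same is true of degenerate moderate deviations.

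Our answer is that, for bounded kernels, (1.2) remains correct exactly at the speeds $o((n/m)^2)$. So the order may be any $o(n)$ at the natural speed $n/m$, and any $o(\sqrt n)$ at speed $n$. No smoothness of the kernels is needed, and no relation between kernels of different orders.

To include degenerate kernels, recall the Hoeffding projections

$$\pi_{j,m}h(x_1,\dots,x_j):=(\delta_{x_1}-\mu)\otimes\dots\otimes(\delta_{x_j}-\mu)\otimes\mu^{\otimes(m-j)}h.\tag{1.4}$$

For $1\le k\le m$ we say that $h$ has *rank at least $k$* if $\pi_{j,m}h=0$ almost everywhere for $1\le j<k$. Every kernel has rank at least one.

The paper is arranged as follows. Section 2 contains the main result, a finite sample estimate for all orders, ranks and speeds. As in Csiszár (1984), we study the law of the sample conditioned on the rare event. We make this law nearly a product by revealing a small fraction of the observations. This device comes from information-theoretic proofs of de Finetti's theorem (Brandão and Harrow 2017; Berta, Gavalakis and Kontoyiannis 2024), and was used for mean-field approximations by Jain, Koehler and Risteski (2019). To reach a moderate speed $r$, we regard $U_n(h)$ as a U-statistic of order about $n/r$, for which $r$ is the natural speed.

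In Section 3 we deduce the LDP and the MDP, and treat unbounded kernels and U-processes. Section 4 computes rate functions for subsampling distributions, for the median of means under a second moment assumption, and for a degenerate kernel.

## 2. A finite sample form of Sanov's theorem

Given a constant $K$, a rank $k$, and numbers $r\ge1$ and $0<\delta\le1$, put

$$\varepsilon:=\frac1{\delta^{3/2}\sqrt r}\cdot\begin{cases}(Kr/N)^{k/2},&r\le N,\\ Kr/N,&r>N.\end{cases}\tag{2.1}$$

**Theorem 2.2** (Sanov's theorem for kernels of arbitrary order). *There is a universal constant $K$ such that the following holds for all $1\le k\le m\le n$, $r\ge1$ and $0<\delta\le1$, and every kernel $h:S^m\to E$ of rank at least $k$ with $|h|\le1$.*

(a) *If $B\subset E$ is a Borel set and $\mathbb P(U_n(h)\in B)\ge e^{-r}$, then there is a $\nu$ with*
$$nH(\nu|\mu)\le(1+\delta)r\qquad\text{and}\qquad\operatorname{dist}(\nu^{\otimes m}h,B)\le\varepsilon.$$

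(b) *If $nH(\nu|\mu)\le r$, then*
$$\mathbb P\big(|U_n(h)-\nu^{\otimes m}h|\le\varepsilon\big)\ge\tfrac14\exp\big(-(1+\delta)nH(\nu|\mu)\big).$$

For $r\le N$, the natural scale of a deviation of probability $e^{-r}$ is $(r/N)^{k/2}$, and $\varepsilon$ is smaller by a factor of order $r^{-1/2}$. For $r>N$, the error stays small as long as $r$ is small compared with $N^2$. This last restriction is needed for every order $m\ge2$.

**Proposition 2.3** (Breakdown at speed $(n/m)^2$). *Let $\mu$ be Lebesgue measure on $[0,1]$. For all $2\le m\le n$ and $L<\infty$ there is a $\{0,1\}$-valued kernel $h$ of order $m$ such that*
$$\mathbb P(U_n(h)=1)\ge e^{-(n/m)^2},$$
*although $\nu^{\otimes m}h\le4/5$ whenever $H(\nu|\mu)\le L$.*

We need three lemmas. The first is a well known property of sampling without replacement. We write $\operatorname{Var}Z:=\mathbb E|Z-\mathbb EZ|^2$.

**Lemma 2.4.** *Let $f$ be an $E$-valued function on the $M$-subsets of $\{1,\dots,n\}$. For $M\le l\le n$ and an $l$-set $I$, let $f_l(I)$ be the mean of $f$ over the $M$-subsets of $I$. Under the uniform distributions, $\operatorname{Var}f_l\le\frac Ml\operatorname{Var}f$.*

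*Proof.* The value $f_{l+1}(I)$ is the mean of $f_l$ over the $l$-subsets of $I$. For uniform $I$, two distinct randomly chosen such subsets form a uniform edge of the Johnson graph. The random walk on this graph has second largest eigenvalue $1-\frac n{l(n-l)}\le1-\frac1l$ (Brouwer, Cohen and Neumaier 1989, Theorem 9.1.2). Hence
$$\operatorname{Var}f_{l+1}\le\Big(\frac1{l+1}+\frac l{l+1}\Big(1-\frac1l\Big)\Big)\operatorname{Var}f_l=\frac l{l+1}\operatorname{Var}f_l.\qquad\square$$

The next lemma reduces Theorem 2.2 to second moment bounds.

**Lemma 2.5.** *Let $g$ be a bounded kernel of order $M\le n$, and let $r\ge1$ and $0<\delta\le1$. Assume that*

$$\mathbb E\big[U_n(|g|^2)\,\big|\,A\big]\le\sigma^2\quad\text{whenever }\mathbb P(A)\ge e^{-r},\tag{2.6}$$

$$\nu^{\otimes M}|g|^2\le\sigma^2\quad\text{whenever }nH(\nu|\mu)\le2r.\tag{2.7}$$

*Then assertions* (a) *and* (b) *of Theorem 2.2 hold for $g$, with $\varepsilon$ replaced by*
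$$\varepsilon':=\frac{40\sigma}{\delta^{3/2}}\Big(\sqrt{\frac Mn}+\frac Mn\sqrt r\Big).$$

*Proof of* (a)*:* Let $Q$ be the law of $(X_1,\dots,X_n)$ conditioned on $\{U_n(g)\in B\}$. It is exchangeable, $H(Q|\mu^{\otimes n})\le r$, and $\mathbb E_Q|g(X_1,\dots,X_M)|^2\le\sigma^2$ by (2.6). Put $T:=\lfloor\delta n/(16M)\rfloor$.

If $T=0$, take $\nu=\mu$. Since $\mathbb E_Q|U_n(g)|^2\le\sigma^2$, the set $B$ contains a point of norm at most $\sigma$. Also $|\mu^{\otimes M}g|\le\sigma$, and $2\sigma\le\varepsilon'$ in this case. From now on let $T\ge1$, so that
$$T\ge\frac{\delta n}{32M}\qquad\text{and}\qquad2TM\le\frac{\delta n}8.$$

Let $\mathcal F_j:=\sigma(X_1,\dots,X_j)$, and let $\nu_j$ be the conditional law of $X_{j+1}$ given $\mathcal F_j$ under $Q$. Conditional laws exist here because $Q$ has a density with respect to $\mu^{\otimes n}$. Set $e_j:=\mathbb E_QH(\nu_j|\mu)$. The chain rule gives $e_0+\dots+e_{n-1}\le r$. By exchangeability $\nu_j=\mathbb E_Q[\nu_{j+1}|\mathcal F_j]$, so convexity of the entropy shows that $e_j$ is nondecreasing. Therefore $e_j\le r/(n-j)$.

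In particular $e_{2TM}\le2r/n$. So we can fix $j\in\{TM,(T+1)M,\dots,(2T-1)M\}$ with $e_{j+M}-e_j\le2r/(nT)$. Let $\rho$ be the conditional law of $(X_{j+1},\dots,X_{j+M})$ given $\mathcal F_j$. All its one-dimensional marginals equal $\nu_j$, and hence
$$H(\rho|\nu_j^{\otimes M})=H(\rho|\mu^{\otimes M})-MH(\nu_j|\mu).$$
Another use of the chain rule yields

$$\mathbb E_QH(\rho|\nu_j^{\otimes M})=\sum_{i=0}^{M-1}(e_{j+i}-e_j)\le\frac{2Mr}{nT}\le\frac{64M^2r}{\delta n^2}.\tag{2.8}$$

Next we show that $\rho g$ is close to $B$. Let $U'$ and $U''$ be the U-statistics with kernel $g$ formed from $X_1,\dots,X_j$ and from $X_{j+1},\dots,X_n$. Both samples have at least $TM$ points. By exchangeability and Lemma 2.4, applied to $f(I)=g(X_I)$, both $U'$ and $U''$ lie within $\sigma/\sqrt T$ of $U_n(g)$ in $L_2(Q)$. Now $\rho g=\mathbb E_Q[U''|\mathcal F_j]$, and $U'$ is $\mathcal F_j$-measurable. Since conditional expectation is an orthogonal projection,

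$$\|\rho g-U_n(g)\|_{L_2(Q)}\le\|U''-U_n(g)\|_{L_2(Q)}+\|U'-U_n(g)\|_{L_2(Q)}\le12\sigma\sqrt{\frac M{\delta n}}.\tag{2.9}$$

Let $G:=\{nH(\nu_j|\mu)\le(1+\delta)r\}$. Since $ne_j\le r/(1-\delta/8)$, Markov's inequality gives
$$Q(G)\ge1-\frac1{(1+\delta)(1-\delta/8)}\ge\frac{3\delta}7.$$
For any probability measure $\lambda$ on $S^M$, the Cauchy–Schwarz inequality and the bound $\int(\sqrt{d\rho}-\sqrt{d\lambda})^2\le H(\rho|\lambda)$ imply
$$|\rho g-\lambda g|^2\le2\big(\rho|g|^2+\lambda|g|^2\big)H(\rho|\lambda).$$
Take $\lambda=\nu_j^{\otimes M}$. On $G$ we have $\lambda|g|^2\le\sigma^2$ by (2.7), and moreover $\mathbb E_Q\,\rho|g|^2\le\sigma^2$. Since $U_n(g)\in B$ holds $Q$-almost surely, (2.8), (2.9) and the Cauchy–Schwarz inequality give
$$\mathbb E_Q\big[1_G\operatorname{dist}(\nu_j^{\otimes M}g,B)\big]\le\frac\sigma{\sqrt\delta}\Big(16\frac Mn\sqrt r+12\sqrt{\frac Mn}\Big)\le\varepsilon'Q(G).$$
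So at some point of $G$ the measure $\nu=\nu_j$ has both required properties.

*Proof of* (b)*:* Under $\nu^{\otimes n}$, formula (1.3), Jensen's inequality and (2.7) give
$$\operatorname{Var}U_n(g)\le\sigma^2/\lfloor n/M\rfloor\le2\sigma^2M/n.$$
Thus $A:=\{|U_n(g)-\nu^{\otimes M}g|\le\varepsilon'\}$ satisfies $\nu^{\otimes n}(A)\ge1-\delta/2\ge1/(1+\delta)$. The claim follows from the data processing inequality in the form

$$\nu^{\otimes n}(A)\log\frac1{\mathbb P(A)}\le nH(\nu|\mu)+\log2.\qquad\square\tag{2.10}$$

The third lemma supplies (2.6) and (2.7) at moderate speeds. Its proof tensorizes an inequality in one variable with a complex parameter, as in Beckner (1975). Holomorphy in this parameter was used to control the components of a given degree by Pisier (1982).

**Lemma 2.11.** *Let $c:=1/2200$. Let $h$ be a bounded kernel of order $m$ and rank at least $k$, with $\mu^{\otimes m}h=0$. Let $q\ge2$ and $l\in\mathbb N$ satisfy $lq\le N$. Regard $g:=U_{ml}(h)$ as a kernel of order $ml$. Then*
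$$\big\|U_n(|g|^2)\big\|_q\le(cl)^{-k}\|h\|_{2q}^2.$$

*Proof. Step 1: one variable.* Let $F$ be a separable complex Hilbert space and let $f:S\to F$ be bounded and measurable. Put $a:=\mu f$ and $\xi_i:=f(X_i)-a$. For $z\in\mathbb C$ define
$$A_zf:=\Big(a+\frac zl\sum_{i\in I}\xi_i\Big)_{I},$$
where $I$ runs through the $l$-subsets of $\{1,\dots,N\}$. We view $A_zf$ as a random element of the Hilbert space of $F$-valued functions of $I$, with the uniform probability measure on the sets $I$. We claim that

$$\mathbb E|A_zf|^{2q}\le\mu|f|^{2q}\qquad\text{if }|z|^2\le cl.\tag{2.12}$$

Set
$$V_j:=a+\frac zN\sum_{i\le j}\xi_i,\qquad Y_j:=|V_j|^2+\frac cN\sum_{i\le j}|\xi_i|^2.$$
The variance of $l^{-1}\sum_{i\in I}\xi_i$ with respect to $I$ is at most $(lN)^{-1}\sum_{i\le N}|\xi_i|^2$. Hence $|A_zf|^2\le Y_N$.

Let $\kappa:=cq/N\le c$, and note that $q^2|z|^2/N^2\le\kappa$. Fix $j<N$, and put $w:=\kappa|\xi_{j+1}|^2$ and $W:=\max(Y_j,w)$. The increment $\Delta:=Y_{j+1}-Y_j$ is the sum of
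$$\Delta_1:=2\operatorname{Re}\Big\langle V_j,\frac zN\xi_{j+1}\Big\rangle\qquad\text{and}\qquad\Delta_2:=\Big(\frac{|z|^2}{N^2}+\frac cN\Big)|\xi_{j+1}|^2.$$
Here $q|\Delta_1|\le2\sqrt{Y_jw}$ and $0\le q\Delta_2\le2w$, so $q|\Delta|\le4\sqrt{Ww}\le4W$. By Taylor's formula,
$$Y_{j+1}^q\le Y_j^q+qY_j^{q-1}\Delta+\frac{q^2}2(Y_j+|\Delta|)^{q-2}\Delta^2\le Y_j^q+qY_j^{q-1}\Delta_1+(2+8e^4)W^{q-1}w.$$
The term containing $\Delta_1$ has mean zero. Moreover $2+8e^4<440$ and $W^{q-1}w\le Y_j^{q-1}w+w^q$. With $u_j:=\mathbb EY_j^q$, $s^2:=\mathbb E|\xi_1|^2$ and $b:=440\kappa^q\mathbb E|\xi_1|^{2q}$, we obtain
$$u_{j+1}\le u_j+440\kappa s^2u_j^{1-1/q}+b.$$
The numbers $v_j:=u_j+(N-j)b$ therefore satisfy $v_{j+1}\le v_j+440\kappa s^2v_j^{1-1/q}$, which implies
$$v_{j+1}^{1/q}\le v_j^{1/q}+440\kappa s^2/q.$$
We sum over $j$ and use $440N\kappa/q=1/5$ and $440N\kappa^q\le440qc^q\le5^{-q}$. This gives
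$$u_N^{1/q}\le\phi(1/5)+s^2/5,\qquad\text{where}\quad\phi(t):=\big(|a|^{2q}+t^q\,\mathbb E|\xi_1|^{2q}\big)^{1/q}.$$

Let $D:=\|f\|_{2q}^2-|a|^2$. Then $s^2=\|f\|_2^2-|a|^2\le D$. Clarkson's inequality states that
$$|a+\xi_1/2|^{2q}+|\xi_1/2|^{2q}\le\tfrac12\big(|a+\xi_1|^{2q}+|a|^{2q}\big).$$
Taking expectations and using $\mathbb E|a+\xi_1/2|^{2q}\ge|a|^{2q}$, we find $\phi(1/4)\le|a|^2+D$. As $\phi$ is convex and $\phi(0)=|a|^2$, it follows that $\phi(1/5)\le|a|^2+4D/5$. Thus $u_N^{1/q}\le|a|^2+D$, which proves (2.12).

*Step 2: $m$ variables.* Fix disjoint sets $R_1,\dots,R_m\subset\{1,\dots,n\}$ of size $N$. Write $P_I:=l^{-1}\sum_{i\in I}\delta_{X_i}$, and define
$$\Psi(z):=\Big(\bigotimes_{i=1}^m\big(\mu+z(P_{I_i}-\mu)\big)\,h\Big)_{I_1,\dots,I_m},$$
where $I_i$ runs through the $l$-subsets of $R_i$ and $E$ has been complexified. This is the result of applying $A_z$ to each variable of $h$ in turn. Since (2.12) holds for every $F$, Fubini's theorem gives $\|\Psi(z)\|_{2q}\le\|h\|_{2q}$ for $|z|^2\le cl$.

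The map $\Psi$ is a polynomial in $z$. Its coefficient of $z^j$ is a linear combination of values of $\pi_{j,m}h$ at distinct observations, so it vanishes almost surely for $0\le j<k$. If $cl\ge1$, the maximum principle for the Banach space valued polynomial $z^{-k}\Psi(z)$ yields
$$\|\Psi(1)\|_{2q}\le(cl)^{-k/2}\|h\|_{2q}.$$
If $cl<1$, the same bound follows from Jensen's inequality.

Finally, choose $(R_1,\dots,R_m)$ uniformly at random as well. Then $(I_1,\dots,I_m)$ is a uniform tuple of disjoint $l$-sets. Given the sample and the union $I$ of these sets, the mean of $P_{I_1}\otimes\dots\otimes P_{I_m}h$ is $g(X_I)$. So $U_n(|g|^2)$ is at most the average of $|\Psi(1)|^2$ over $(R_1,\dots,R_m)$. The triangle inequality in $L_q$ completes the proof. $\square$

*Proof of Theorem 2.2:* If $r>N/2$, apply Lemma 2.5 with $g=h$ and $\sigma=1$. Then $\varepsilon'\le100\,\delta^{-3/2}\sqrt r/N$, which is at most $\varepsilon$ if $K$ is large.

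Let $r\le N/2$. After subtracting a constant we may assume that $\mu^{\otimes m}h=0$ and $|h|\le2$. Put
$$q:=2r,\qquad l:=\lfloor N/q\rfloor\ge\frac N{4r},\qquad M:=ml,\qquad g:=U_M(h).$$
Then $U_n(g)=U_n(h)$, and $\nu^{\otimes M}g=\nu^{\otimes m}h$ for all $\nu$. Lemma 2.11 gives $\|U_n(|g|^2)\|_q\le s^2:=4(cl)^{-k}$. We check the hypotheses of Lemma 2.5 with $\sigma^2:=3s^2$.

If $\mathbb P(A)\ge e^{-r}$, Hölder's inequality bounds the left side of (2.6) by $s^2\,\mathbb P(A)^{-1/q}\le\sqrt e\,s^2$.

For (2.7), apply Lemma 2.11 with the same $l$, sample size $in$ and exponent $iq$, where $i\in\mathbb N$. By Markov's inequality,
$$\mathbb P\big(U_{in}(|g|^2)>3s^2\big)\le3^{-2ir}.$$
Suppose that $\nu^{\otimes M}|g|^2>3s^2$. Then the $\nu^{\otimes in}$-probability of this event tends to one as $i\to\infty$, by the law of large numbers for a fixed kernel. Inequality (2.10) then forces $nH(\nu|\mu)\ge2r\log3>2r$. This proves (2.7).

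Since $M/n\le1/(2r)$, Lemma 2.5 applies with
$$\varepsilon'\le200\,\delta^{-3/2}r^{-1/2}\Big(\frac{4r}{cN}\Big)^{k/2},$$
which is at most $\varepsilon$ for a suitable universal $K$. $\square$

*Proof of Proposition 2.3:* Let $\{y\}$ denote the fractional part of $y$. For $t>0$, let $h_t(x_1,\dots,x_m)$ be the indicator of the event that $\{tx_ix_j\}>m^{-2}$ for all $i<j$.

Fix $p\ge2$. We claim that under $\nu^{\otimes p}$ the variables $\{tx_ix_j\}$, $i<j\le p$, become independent and uniform as $t\to\infty$, uniformly over $H(\nu|\mu)\le L$. Let $(a_{ij})$ be a nonzero integer array, say with $a_{12}\ne0$, and let $f\ge0$ satisfy $\|f\|_1\le1$. Fixing $x_3,\dots,x_p$ and using Plancherel's theorem, we get
$$\Big|\int\exp\Big(2\pi\mathrm it\sum_{i<j}a_{ij}x_ix_j\Big)\prod_{i=1}^pf(x_i)\,dx\Big|\le t^{-1/2}\|f\|_2^2.$$
Densities of entropy at most $L$ are uniformly integrable, so they can be truncated at a common level with arbitrarily small error in $L_1$. The claim now follows from Weyl's criterion.

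With $p=m$ we obtain $\nu^{\otimes m}h_t\to(1-m^{-2})^{\binom m2}\le e^{-1/4}<4/5$, uniformly in $\nu$. With $p=n$ and $\nu=\mu$ we obtain
$$\mathbb P(U_n(h_t)=1)\to(1-m^{-2})^{\binom n2}\ge\exp\Big(-\frac{2n^2}{3m^2}\Big).$$
So $h=h_t$ works for large $t$. $\square$

## 3. Large and moderate deviation principles

From now on $h_n$ is a kernel of order $m=m_n\le n$, $r_n\to\infty$ is a speed, and
$$\tau_n:=m_nr_n/n.$$
The kernels are unrelated for different $n$, so the variational problems depend on $n$. For $J_n:\mathbb R^d\to[0,\infty]$ write $J_n(x,\eta):=\inf\{J_n(y):|y-x|<\eta\}$. The functions $J_n$ *$\Gamma$-converge* to $J$ if

$$J(x)=\lim_{\eta\to0}\liminf_{n\to\infty}J_n(x,\eta)=\lim_{\eta\to0}\limsup_{n\to\infty}J_n(x,\eta)\qquad\text{for all }x.\tag{3.1}$$

Every sequence has a $\Gamma$-convergent subsequence (Dal Maso 1993, Theorem 8.5). The results below also hold along subsequences, with the same proofs.

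### 3.1. Uniformly bounded kernels

**Theorem 3.2** (Large deviations for growing order). *Let the kernels $h_n$ be $\mathbb R^d$-valued and uniformly bounded, and let $r_n\to\infty$ with $r_n=o((n/m_n)^2)$. Put*
$$J_n(x):=\inf\Big\{\frac n{r_n}H(\nu|\mu):\ \nu^{\otimes m_n}h_n=x\Big\}.$$
*Then $U_n(h_n)$ satisfies the LDP with speed $r_n$ and good rate function $J$ if and only if $J_n$ $\Gamma$-converges to $J$. In particular this applies to $r_n=n/m_n$ whenever $m_n=o(n)$.*

*Remark 3.3.* Suppose that $m_n\ge2$ and $r_n\ge\beta(n/m_n)^2$ for some $\beta>0$. Proposition 2.3 with $L=r_n$ provides kernels for which $J_n\ge n$ on $(4/5,\infty)$, whereas $\mathbb P(U_n(h_n)=1)\ge e^{-r_n/\beta}$. So the range of speeds is optimal.

The V-statistic $V_n(h_n)$ averages $h_n$ over all $n^{m}$ tuples of observations and differs from $U_n(h_n)$ by $O(m^2/n)$. It therefore inherits Theorem 3.2 when $m=o(\sqrt n)$. This restriction is needed even at speed $n/m$. Indeed, let $\mu$ be Lebesgue measure on $[0,1]$ and let $h_n$ indicate a tie among its arguments. Then $\nu^{\otimes m}h_n=0$ for all $\nu\ll\mu$, but $V_n(h_n)=1-\prod_{i<m}(1-i/n)$ almost surely.

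At moderate speeds the variational problem simplifies. For a bounded kernel $h$ of order $m$ and a real $f\in L_1(\mu)$, let

$$\Lambda_j(h,f):=\binom mjm^{-j/2}\int\pi_{j,m}h(x_1,\dots,x_j)f(x_1)\cdots f(x_j)\,d\mu^{\otimes j}.\tag{3.4}$$

**Theorem 3.5** (Moderate deviations for growing order). *Fix $k\ge1$. Let the kernels $h_n$ be $\mathbb R^d$-valued, uniformly bounded and of rank at least $k$, and let $r_n\to\infty$ with $r_n=o(n/m_n)$. Put*
$$I_n(x):=\inf\big\{\tfrac12\|f\|_2^2:\ f\in L_2(\mu),\ \Lambda_k(h_n,f)=x\big\}.$$
*Then $\tau_n^{-k/2}\big(U_n(h_n)-\mu^{\otimes m_n}h_n\big)$ satisfies the LDP with speed $r_n$ and good rate function $I$ if and only if $I_n$ $\Gamma$-converges to $I$.*

*Remark 3.6.* The functions $I_n$ do not depend on $r_n$, so the MDP at one admissible speed implies it at all of them. There are two explicit cases.

(i) If $k=1$ and $m_n\operatorname{Cov}(\pi_{1,m_n}h_n)\to\Sigma$, then $I(x)=\sup_\lambda\{\langle\lambda,x\rangle-\frac12\langle\lambda,\Sigma\lambda\rangle\}$.

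(ii) If $d=1$ and $\sup_{\|f\|_2\le1}\big(\pm\Lambda_k(h_n,f)\big)\to\lambda_\pm$, then homogeneity gives $I(0)=0$ and $I(x)=\frac12(|x|/\lambda_\pm)^{2/k}$ for $\pm x>0$. Here division by zero gives $\infty$.

We need an expansion of $\nu^{\otimes m}h$ that is uniform in $m$.

**Lemma 3.7.** *Fix $k\ge1$ and $L>0$. Let $h$ be a kernel of order $m$ and rank at least $k$, with $|h|\le1$. As $\tau\to0$ the following holds, with $o(1)$ terms bounded in terms of $k$, $L$ and $\tau$ only.*

(a) *If $mH(\nu|\mu)\le\tau L$, there is an $f$ with $\frac12\|f\|_2^2\le L+o(1)$ and*

$$\big|\tau^{-k/2}(\nu^{\otimes m}h-\mu^{\otimes m}h)-\Lambda_k(h,f)\big|=o(1).\tag{3.8}$$

(b) *If $\frac12\|f\|_2^2\le L$, there is a $\nu$ with $mH(\nu|\mu)\le\tau(L+o(1))$ that satisfies* (3.8).

*Proof.* Equip $L_1(\mu)$ with the norm
$$\|f\|_*:=\inf\{\|f_1\|_2+\sqrt m\,\|f_2\|_1:\ f=f_1+f_2\},$$
and write $\bar f:=f-\mu f$. For complex $z$,

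$$\int h(x)\prod_{i=1}^m\Big(1+\frac{z\bar f(x_i)}{\sqrt m}\Big)d\mu^{\otimes m}(x)=\mu^{\otimes m}h+\sum_{j=k}^mz^j\Lambda_j(h,f).\tag{3.9}$$

If $f=f_1+f_2$ and $|z|(\|f_1\|_2+\sqrt m\|f_2\|_1)\le1$, then
$$\Big\|1+\frac{z\bar f}{\sqrt m}\Big\|_1\le\Big\|1+\frac{z\bar f_1}{\sqrt m}\Big\|_2+\frac{2|z|\,\|f_2\|_1}{\sqrt m}\le1+\frac5{2m}.$$
So (3.9) is bounded by $e^{5/2}<13$ for these $z$, and Cauchy's estimate yields

$$|\Lambda_j(h,f)|\le13\|f\|_*^j.\tag{3.10}$$

By polarization, $\Lambda_k(h,\cdot)$ is Lipschitz on each ball of $\|\cdot\|_*$, with a constant depending only on $k$ and the radius. Now take $z=\sqrt\tau$ in (3.9). We see that (3.8) holds as soon as $\|f\|_2$ is bounded and
$$d\nu/d\mu=1+\sqrt{\tau/m}\,\bar f_0\qquad\text{with}\quad\|f_0-f\|_*=o(1).$$

Let $\eta:=\tau^{1/4}<1$ and $\psi(x):=(1+x)\log(1+x)-x$. If $d\nu/d\mu=1+\varphi$, then $H(\nu|\mu)=\int\psi(\varphi)\,d\mu$. Taylor's formula and convexity give

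$$\frac{x^2}{2(1+\eta)}\le\psi(x)\le\frac{x^2}{2(1-\eta)}\quad(|x|\le\eta),\qquad\psi(x)\ge\frac{\eta|x|}4\quad(|x|>\eta).\tag{3.11}$$

For (a), take $f_0:=\sqrt{m/\tau}\,\varphi$ and $f:=f_01_{\{|\varphi|\le\eta\}}$. Then $\frac12\|f\|_2^2\le(1+\eta)L$ and $\sqrt m\|f_0-f\|_1\le4L\eta$.

For (b), take $f_0:=f1_{\{\sqrt{\tau/m}\,|f|\le\eta/2\}}$ and $\varphi:=\sqrt{\tau/m}\,\bar f_0$. Again $\sqrt m\|f_0-f\|_1\le4L\eta$. Moreover $|\varphi|\le\eta$, so $mH(\nu|\mu)\le\tau L/(1-\eta)$. $\square$

*Proof of Theorem 3.2:* We may assume that $|h_n|\le1$. For random vectors $Z_n$ put
$$p_n(x,\eta):=-r_n^{-1}\log\mathbb P(|Z_n-x|<\eta).$$
An exponentially tight sequence $Z_n$ satisfies the LDP with good rate function $J$ if and only if (3.1) holds with $p_n$ in place of $J_n$ (Dembo and Zeitouni 1998, Lemma 1.2.18, Theorems 4.1.11 and 4.1.18). Here $Z_n=U_n(h_n)$ is bounded, hence exponentially tight.

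Fix $L,\eta>0$ and $\delta\in(0,1)$. Apply Theorem 2.2 with $k=1$ and $r=Lr_n$. Then $\varepsilon=O(N^{-1/2}+\sqrt{r_n}/N)\to0$, so for large $n$

$$\begin{aligned}p_n(x,\eta)\le L&\ \Longrightarrow\ J_n(x,2\eta)\le(1+\delta)L+o(1),\\ J_n(x,\eta)<L&\ \Longrightarrow\ p_n(x,2\eta)\le(1+\delta)L+o(1).\end{aligned}\tag{3.12}$$

Since $L$, $\eta$ and $\delta$ are arbitrary, each of the two iterated limits in (3.1) has the same value for $p_n$ as for $J_n$. $\square$

*Proof of Theorem 3.5:* Again let $|h_n|\le1$, and let $Z_n$ be the normalized statistic. With $r=Lr_n$ we have $r\le N$ for large $n$, and $\tau_n^{-k/2}\varepsilon=O(r_n^{-1/2})\to0$. Since $n/r_n=m_n/\tau_n$, Theorem 2.2 and Lemma 3.7 together give (3.12) with $I_n$ in place of $J_n$.

It remains to check exponential tightness. If $\mathbb P(|Z_n|\ge R)\ge e^{-Lr_n}$, then Theorem 2.2(a) with $\delta=1$, Lemma 3.7(a) and (3.10) give $R\le13(4L)^{k/2}+o(1)$. For any larger fixed $R$, this probability is therefore eventually below $e^{-Lr_n}$. $\square$

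### 3.2. Extension to unbounded kernels

**Corollary 3.13.** *Let $m_n=o(n)$ and $r_n=n/m_n$. Theorem 3.2 remains true if uniform boundedness is replaced by*
$$\sup_n\int e^{\alpha|h_n|}\,d\mu^{\otimes m_n}<\infty\qquad\text{for every }\alpha>0.$$

*Proof.* Let $g_n:=|h_n|1_{\{|h_n|>R\}}$ and $\beta:=\sup_n\log\mu^{\otimes m}e^{\alpha g_n}$. For fixed $\alpha$ we have $\beta\to0$ as $R\to\infty$. Formula (1.3) with Jensen's inequality, and the variational formula for the entropy, give
$$\mathbb P(U_n(g_n)\ge\eta)\le e^{-N(\alpha\eta-\beta)},\qquad\nu^{\otimes m}g_n\le\frac{mH(\nu|\mu)+\beta}\alpha.$$
The first bound with $R=0$ proves exponential tightness.

Given $L$ and $\eta$, choose $\alpha=(2L+2)/\eta$, and then $R$ so that $\beta\le1$. Truncation at $R$ changes $U_n(h_n)$ by less than $\eta$ outside an event of probability at most $e^{-N(2L+1)}$. It changes $\nu^{\otimes m}h_n$ by less than $\eta$ if $mH(\nu|\mu)\le2L$. Hence (3.12) for the truncated kernels implies (3.12) for $h_n$, with $4\eta$ in place of $2\eta$. $\square$

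### 3.3. U-processes

Let $(\Theta,d_\Theta)$ be a countable, totally bounded pseudometric space. For each $n$, let $\{h_{n,\theta}:\theta\in\Theta\}$ be real kernels of order $m_n$ with $|h_{n,\theta}|\le1$. Let $\mathcal H_{n,\eta}$ consist of the differences $h_{n,\theta}-h_{n,\theta'}$ with $d_\Theta(\theta,\theta')\le\eta$. With Rademacher variables $\epsilon_i$ independent of the sample, put
$$s(n,\eta):=\sup_{f\in\mathcal H_{n,\eta}}\|f\|_2,\qquad R(n,\eta):=\mathbb E\sup_{f\in\mathcal H_{n,\eta}}\Big|\sum_{i=0}^{N-1}\epsilon_if(X_{im+1},\dots,X_{im+m})\Big|.$$
For growing order, the blockwise conditions of Eichelsbacher (1998) take the form

$$\lim_{\eta\to0}\limsup_{n\to\infty}\Big(s(n,\eta)+\frac{R(n,\eta)}{\sqrt{Nr_n}}\Big)=0.\tag{3.14}$$

For VC subgraph classes of uniformly bounded index we have $R(n,\eta)=O(\sqrt N)$, so only the first term needs to be checked.

**Theorem 3.15** (Large and moderate deviations for U-processes). *Assume $m_n=o(n)$ and* (3.14).

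(a) *Let $r_n=n/m_n$. Suppose that for each finite $F\subset\Theta$ the functions $J_n$ belonging to the kernels $(h_{n,\theta})_{\theta\in F}$ $\Gamma$-converge to some $J^F$. Then $(U_n(h_{n,\theta}))_{\theta\in\Theta}$ satisfies the LDP in $l_\infty(\Theta)$ with speed $r_n$ and good rate function $z\mapsto\sup_FJ^F(z|_F)$.*

(b) *Let $r_n\to\infty$ with $r_n=o(n/m_n)$. Suppose that $m\int\pi_{1,m}h_{n,\theta}\,\pi_{1,m}h_{n,\theta'}\,d\mu\to\Sigma(\theta,\theta')$ for all $\theta,\theta'$. Then $\big(\tau_n^{-1/2}(U_n(h_{n,\theta})-\mu^{\otimes m}h_{n,\theta})\big)_{\theta\in\Theta}$ satisfies the LDP in $l_\infty(\Theta)$ with speed $r_n$ and good rate function*
$$z\mapsto\sup_\lambda\big\{\langle\lambda,z\rangle-\tfrac12\langle\lambda,\Sigma\lambda\rangle\big\},$$
*where $\lambda$ runs through the finitely supported functions on $\Theta$.*

*Proof.* We use the following criterion (Arcones 2003). Suppose that the finite-dimensional marginals of processes $Z_n$ on a totally bounded space satisfy LDPs with good rate functions, and that for each $\gamma>0$

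$$\lim_{\eta\to0}\limsup_{n\to\infty}\frac1{r_n}\log\mathbb P\Big(\sup_{d_\Theta(\theta,\theta')\le\eta}|Z_n(\theta)-Z_n(\theta')|\ge\gamma\Big)=-\infty.\tag{3.16}$$

Then the LDP holds in $l_\infty(\Theta)$, and its good rate function is the supremum of the finite-dimensional ones.

Theorems 3.2 and 3.5 cover the marginals. In case (a) the increments of the means are at most $s(n,\eta)$. So in both cases it suffices to prove (3.16) for the centred process multiplied by $\tau_n^{-1/2}$, where $\tau_n\le1$. Put
$$\omega:=\sup_{f\in\mathcal H_{n,\eta}}|U_n(f)-\mu^{\otimes m}f|.$$
Let $W$ be the corresponding supremum of the absolute centred sums over $N$ disjoint blocks. Symmetrization gives $\mathbb EW\le2R(n,\eta)$. We apply (1.3) and Jensen's inequality, followed by the form of Talagrand's inequality due to Bousquet (2002) for centred functions bounded by $4$. For $\alpha>0$ this gives
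$$\log\mathbb Ee^{\alpha N\omega}\le\log\mathbb Ee^{\alpha W}\le\alpha\,\mathbb EW+\big(Ns(n,\eta)^2+8\,\mathbb EW\big)\frac{e^{4\alpha}-1-4\alpha}{16}.$$
Take $\alpha=t\sqrt{\tau_n}$ with $t>0$ fixed, and note that $N\tau_n\sim r_n$. By (3.14), the right side divided by $r_n$ vanishes as $n\to\infty$ and then $\eta\to0$. Chebyshev's inequality bounds the left side of (3.16) by $-t\gamma$, and $t$ is arbitrary. $\square$

## 4. Examples

In this section $\mu$ is a fixed law on $\mathbb R^p$ with mean zero and identity covariance. No higher moments are assumed. We let $m\to\infty$ with $m=o(n)$, and write $W_m:=m^{-1/2}(x_1+\dots+x_m)$. Further, $G$ is a standard normal vector and $\Phi$ is the standard normal distribution function.

The quantities (3.4) can be computed as follows. Let $u:\mathbb R^p\to\mathbb R$ be bounded, Borel and almost everywhere continuous. Let $h_n$ be bounded kernels with $\|h_n-u(W_m)\|_2\to0$. Put $a_f:=\int xf(x)\,d\mu(x)$, which runs through the closed unit ball as $f$ runs through the unit ball of $L_2(\mu)$. Then

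$$\sup_{\|f\|_2\le1}\Big|\Lambda_k(h_n,f)-\frac1{k!}\frac{d^k}{dt^k}\Big|_{t=0}\mathbb Eu(G+ta_f)\Big|\to0.\tag{4.1}$$

Indeed, by orthogonality of the Hoeffding and Hermite expansions, the two terms are bounded by $\|h_n\|_2$ and $\|u(G)\|_2$. Trigonometric polynomials are dense in $L_2$ of the normal law. By linearity and the central limit theorem it is therefore enough to treat $h_n=e^{\mathrm i\langle\theta,W_m\rangle}$. With $\chi:=\int e^{\mathrm i\langle\theta,x\rangle/\sqrt m}d\mu$ we have
$$\pi_{k,m}h_n=\chi^{m-k}\prod_{j\le k}\big(e^{\mathrm i\langle\theta,x_j\rangle/\sqrt m}-\chi\big).$$
Now (4.1) follows, because $\chi^m\to e^{-|\theta|^2/2}$ and $\sqrt m\,(e^{\mathrm i\langle\theta,x\rangle/\sqrt m}-\chi)\to\mathrm i\langle\theta,x\rangle$ in $L_2(\mu)$.

### 4.1. The subsampling distribution of the mean

Let $p=1$ and $F_n(y):=U_n(1_{\{W_m\le y\}})$. At exponential cost of order $n/m$, this distribution function can be shifted, but its shape cannot be changed.

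**Corollary 4.2.** *The process $(F_n(y))_{y\in\mathbb Q}$ satisfies the LDP in $l_\infty(\mathbb Q)$ with speed $n/m$. The rate is $a^2/2$ at $\Phi(\cdot-a)$, $a\in\mathbb R$, and is infinite elsewhere. In particular, for $0<\gamma<1$,*
$$\frac mn\log\mathbb P\Big(\sup_y|F_n(y)-\Phi(y)|\ge\gamma\Big)\to-2\Big(\Phi^{-1}\Big(\frac{1+\gamma}2\Big)\Big)^2.$$

*Proof.* Condition (3.14) holds with $d_\Theta(y,y')=|\Phi(y)-\Phi(y')|$. We have to find the $\Gamma$-limits in Theorem 3.15(a).

Let $d\nu_n/d\mu=1+\varphi$ with $mH(\nu_n|\mu)\le L$. Fix $\eta\in(0,1)$ and split $\varphi=\varphi'+\varphi''$, where $\varphi':=\varphi1_{\{|\varphi|\le\eta\}}$. By (3.11), $m\|\varphi'\|_2^2\le2(1+\eta)L$ and $m\|\varphi''\|_1\le4L/\eta$. Thus $a_n:=\sqrt m\int x\varphi'\,d\mu$ satisfies $a_n^2\le2(1+\eta)L$, and
$$m\int(e^{\mathrm i\theta x/\sqrt m}-1)\,d\nu_n=-\frac{\theta^2}2+\mathrm i\theta a_n+o(1)+m\int(e^{\mathrm i\theta x/\sqrt m}-1)\varphi''\,d\mu.$$
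For $\beta>0$ and $A:=\{|x|>\beta\sqrt m\}$, the last term has modulus at most
$$4L|\theta|\beta/\eta+2m\mu(A)+2m\nu_n(A).$$
Here $m\mu(A)\to0$ because the variance is finite. Also $m\nu_n(A)\to0$, since $\alpha\nu_n(A)\le H(\nu_n|\mu)+e^\alpha\mu(A)$ for all $\alpha>0$. As $\beta$ is arbitrary, the last term tends to zero.

So the laws of $W_m$ under $\nu_n^{\otimes m}$ are tight, and each limit point is $\mathcal N(a,1)$ for some $a$. Since $\eta$ is arbitrary, $a^2/2\le L$.

Conversely, given $a$, let $\varphi:=a\bar f/\sqrt m$ with $f(x):=x1_{\{|x|\le m^{1/4}\}}$. Then $\|\varphi\|_\infty\to0$, $mH(\nu_n|\mu)\to a^2/2$ and $a_n\to a$. Together these facts give
$$J^F(z)=\inf\{a^2/2:\ z_y=\Phi(y-a)\text{ for all }y\in F\},$$
and Theorem 3.15(a) proves the LDP. The last assertion follows from $\sup_y|\Phi(y-a)-\Phi(y)|=2\Phi(|a|/2)-1$. $\square$

### 4.2. The median of all subsample means

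Let $p=1$, and let $T_n$ be a median of the $\binom nm$ means of subsamples of size $m$. Minsker (2024) proved sub-Gaussian bounds with the sharp constant for $T_n$, assuming a density and more than $(3+\sqrt5)/2$ moments. For a fixed law, the exact logarithmic asymptotics need only a finite variance. Let
$$\Delta_m:=\sup_y|\mu^{\otimes m}(W_m\le y)-\Phi(y)|,$$
which tends to zero.

**Corollary 4.3.** *Let $x_n\to\infty$. Assume that $y_n:=x_n\sqrt{m/n}$ is bounded and that $\Delta_m=o(y_n)$. Then*
$$\log\mathbb P(\sqrt n\,T_n>x_n)\sim-x_n^2/2.$$
*The assumptions hold for every $x_n\to\infty$ with $x_n=o(\sqrt n)$ if one takes $m=\lceil n/x_n^2\rceil$.*

*Proof.* The event lies between $\{F_n(y_n)<1/2\}$ and $\{F_n(y_n)\le1/2\}$. Passing to subsequences, we may assume that $y_n\to y$.

If $y>0$, apply Corollary 4.2 at rational points on either side of $y$. Both events then have logarithmic probability asymptotic to $-(n/m)y^2/2\sim-x_n^2/2$.

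If $y=0$, apply Theorem 3.5 with $k=1$ and $r_n=x_n^2$, so that $\tau_n=y_n^2$. By (4.1) with $u=1_{(-\infty,0]}$ and Remark 3.6(ii), the variables $(F_n(y_n)-\mathbb EF_n(y_n))/y_n$ satisfy the LDP with rate $I(v)=\pi v^2$. The assumption on $\Delta_m$ gives $(1/2-\mathbb EF_n(y_n))/y_n\to-(2\pi)^{-1/2}$, and $I$ equals $1/2$ at this point. $\square$

### 4.3. A degenerate kernel

Let $\mu$ be uniform on the circle of radius $\sqrt2$ in $\mathbb R^2$. Fix $y>0$ and let $h_n:=1_{\{|W_m|^2>2y\}}$. Then $U_n(h_n)$ is the fraction of subsamples on which Rayleigh's test rejects uniformity. Rotation invariance gives $\pi_{1,m}h_n=0$, so the rank is at least two. The Gaussian term in (4.1) for $k=2$ is
$$\tfrac12\,\mathbb E\Big[1_{\{|G|^2>2y\}}\big(\langle a_f,G\rangle^2-|a_f|^2\big)\Big]=\tfrac12|a_f|^2ye^{-y}.$$
Hence $\lambda_+=ye^{-y}/2$ and $\lambda_-=0$ in Remark 3.6(ii). For every $r_n\to\infty$ with $r_n=o(n/m)$, the variables
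$$\frac n{mr_n}\big(U_n(h_n)-\mu^{\otimes m}h_n\big)$$
therefore satisfy the LDP with speed $r_n$. The rate is $I(v)=ve^y/y$ for $v\ge0$ and is infinite for $v<0$.
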